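# Mutual information of an under-reported variable: A derivative-free proof of asymptotic normality

Claude

*Autonomous unpublished manuscript*

**Abstract**

When some respondents deny a behaviour that they have, the mutual information between their answers and an outcome understates the true association. Sechidis, Sperrin, Petherick, Luján and Brown corrected this bias for a binary variable with known prevalence, under-reported at a rate that does not depend on a finite-valued outcome. They used the delta method to show that the corrected estimator is asymptotically normal. We prove the same theorem, with the same variance, without computing a derivative. Gibbs' inequality places the estimation error between two sums that agree to first order, and the one-dimensional central limit theorem does the rest. We assume that every outcome level is possible among the true negatives, and we show that the original statement is not well defined otherwise.

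*Keywords:* Under-reporting; Positive and unlabelled data; Mutual information; Gibbs' inequality

## 1. Introduction

A survey question about a stigmatised behaviour produces errors in one direction. For example, a mother who smoked during pregnancy may say that she did not, while a non-smoker has no reason to claim the opposite. An analyst who wants to measure the association between smoking and low birth weight must correct for these answers, and must then attach an error bar to the corrected figure.

Sechidis et al. [9,10] solved both problems for the *mutual information* (MI). In their setting the *under-reported* (UR) variable is binary, its true prevalence is known, and the reporting rate does not depend on the categorical outcome. Their main result [10, Theorem 3] gives the limiting normal distribution of a corrected estimator, and is the basis of their interval estimates.

The only earlier proof that we know [10, Appendix A.3] uses the multinomial delta method. This requires the gradient of a sum of logarithmic terms, each of which depends on the observed table through both a marginal and a conditional probability. That proof lists four auxiliary partial derivatives and then states the gradient, leaving the chain rule and the cancellations to the reader.

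Our approach removes this calculation. Once the prevalence is fixed, MI is a constant minus the smallest logarithmic loss achievable in predicting the true variable from the outcome. Two minima can be compared by exchanging their minimisers, and this comparison already determines the limit law.

The paper contains the following, all in the setting above:

- Estimation: **Section 3** presents the short proof of the main theorem, under a positivity condition implicit in its formulas. It also shows that this condition cannot be dropped.
- Testing: **Section 4** adds a brief derivation of the other original theorem of [10], the correction factor for the $\chi^2$-test.

Complete proofs are in Appendix A. They use no result from [9,10].

## 2. Background material

Section 2.1 fixes the model, Section 2.2 reviews the earlier ideas on which we build, and Section 2.3 lists the facts from probability that we use.

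### 2.1. Under-reporting as a positive and unlabelled problem

Let $X\in\{0,1\}$ be the true variable, $\widetilde X\in\{0,1\}$ its reported version, and $Y$ an outcome in a finite set $\mathcal Y$. Levels with $p(y)=0$ are discarded. We abbreviate

$$\gamma=p(x=1),\qquad s=p(\widetilde x=1),\qquad q(y)=p(y|\widetilde x=1),$$

where $0<\gamma<1$ and $s>0$. The prevalence $\gamma$, written $\gamma_x$ in [10], is known.

The under-reporting is *non-differential*: $p(\widetilde x=1|x=0)=0$, and $p(\widetilde x=1|x=1,y)$ does not depend on $y$. This is the selected-completely-at-random model of Elkan and Noto [3]. The constant reporting rate must equal $s/\gamma$, so $p(\widetilde x=1,y)=(s/\gamma)\,p(x=1,y)$. The joint distribution $P$ of $(X,Y)$ is therefore

$$P(1,y)=\gamma q(y),\qquad P(0,y)=p(y)-\gamma q(y). \tag{1}$$

We observe $n$ independent copies $(\widetilde x^i,y^i)$ of $(\widetilde X,Y)$. The sample proportions corresponding to $s$, $p(y)$ and $q(y)$ are $\widehat s$, $\widehat p(y)$ and $\widehat q(y)$.

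### 2.2. Background on estimating information measures

For fully observed data, Paninski [6] derives a central limit theorem for the plug-in entropy from an exact local expansion. Miao and Yu [5] likewise split the error into a sample mean and a relative entropy, and bound the latter by Pearson's statistic. Our lower bound corresponds to the non-negativity of such a remainder. Our upper bound is the same inequality with the two distributions exchanged, so no quadratic bound is needed.

Exchanging optimisers is a standard way to compare an empirical optimal value with its population counterpart. It appears, for example, in Mena and Weed [4, proof of Proposition 2]. Shapiro [11] gives a general asymptotic theory of optimal values, based on an extended delta method.

For positive and unlabelled data, the subtraction in (1) goes back to Denis et al. [1]. Du Plessis et al. [2] write a classification risk as one expectation over the whole population plus another over the positives, and our proof starts from the same rewriting. Sakai et al. [7] use a variational formula to estimate squared-loss MI from such data, and obtain convergence rates.

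These devices are thus known. Our contribution is to combine them into a direct proof of the theorem of [10].

### 2.3. Background on limit theorems

We use the one-dimensional central limit theorem: if $\overline W_n$ is the mean of $n$ independent copies of a bounded real variable $W$, then

$$\sqrt n\,(\overline W_n-\mathbb EW)\xrightarrow{\mathcal D}\mathcal N(0,\operatorname{Var}W).$$

Here $\mathcal N(0,0)$ is the point mass at zero. In particular, $\overline W_n-\mathbb EW=O_p(n^{-1/2})$. We also use Slutsky's rules: $O_p(1)\,o_p(1)=o_p(1)$, and adding an $o_p(1)$ term does not change a limit in distribution. As usual, $O_p(1)$ means bounded in probability and $o_p(1)$ means tending to zero in probability.

## 3. Estimating mutual information from under-reported data

The estimator of Sechidis et al. [10, eq. (7)] is the following.

**Definition 1** *(Corrected estimator).*

$$\widehat I_\gamma(\widetilde X;Y)=\sum_{y\in\mathcal Y}\left(\gamma\widehat q(y)\ln\frac{\widehat q(y)}{\widehat p(y)}+\big(\widehat p(y)-\gamma\widehat q(y)\big)\ln\frac{\widehat p(y)-\gamma\widehat q(y)}{(1-\gamma)\,\widehat p(y)}\right). \tag{2}$$

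In all sums, terms with a zero coefficient are omitted. On samples for which (2) is undefined, the estimator may be given any value.

**Theorem 1** *(Asymptotic normality; Theorem 3 of [10]). In the model of Section 2.1, suppose that $P(0,y)>0$ for every $y\in\mathcal Y$. Then (2) is defined with probability tending to one, and*

$$\sqrt n\,\big(\widehat I_\gamma(\widetilde X;Y)-I(X;Y)\big)\xrightarrow{\mathcal D}\mathcal N(0,\sigma^2).$$

*The asymptotic standard error is thus $\sigma/\sqrt n$, where*

$$\sigma^2=\sum_{\widetilde x,y}p(\widetilde x,y)\,\phi_{\widetilde x,y}^2-\Big(\sum_{\widetilde x,y}p(\widetilde x,y)\,\phi_{\widetilde x,y}\Big)^2,$$

$$\phi_{0,y}=\ln\frac{p(y)-\gamma q(y)}{p(y)},\qquad \phi_{1,y}=\phi_{0,y}+\frac{\gamma}{s}\sum_{y'\in\mathcal Y}\big(q(y')-\delta_{yy'}\big)\ln\frac{p(y')-\gamma q(y')}{\gamma q(y')}, \tag{3}$$

*and $\delta_{yy'}$ is the Kronecker delta.*

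The proof is given in Appendix A.1.

Its starting point is that (2) is the ordinary MI of the sample version of (1):

$$Q(1,y)=\gamma\widehat q(y),\qquad Q(0,y)=\widehat p(y)-\gamma\widehat q(y). \tag{4}$$

The tables $P$ and $Q$ have exactly the same $X$-marginal. Whenever $Q$ is a distribution with the same support as $P$, two uses of Gibbs' inequality give

$$\sum_{x,y}(Q-P)(x,y)\ln P(x|y)\;\le\;\widehat I_\gamma(\widetilde X;Y)-I(X;Y)\;\le\;\sum_{x,y}(Q-P)(x,y)\ln Q(x|y). \tag{5}$$

The two bounds differ by $o_p(n^{-1/2})$, because $Q-P=O_p(n^{-1/2})$ and the logarithm is continuous. The lower bound is a combination of two sample means, from which the coefficients (3) can be read off.

Inequality (5) replaces the delta method, the auxiliary derivatives and the gradient calculation of [10]. It also explains the variance formula. The coefficient $\phi_{0,y}$ is the log-posterior of $x=0$. A reported positive adds the posterior log-odds, centred over the positives and divided by the reporting rate.

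The positivity condition is not written out in [10], but without it (3) contains $\ln 0$. The next proposition shows that the estimator itself then breaks down, so stating the condition loses nothing. It also identifies when the limit is degenerate. It is not needed for the proof of Theorem 1.

**Proposition 1** *(Boundary cases). Consider the model of Section 2.1.*

*(a) If $P(0,y)=0$ for some $y\in\mathcal Y$, then the term of (2) indexed by $y$ contains the logarithm of a negative number with probability tending to $1/2$.*

*(b) If $P(0,y)>0$ for every $y\in\mathcal Y$, then $\sigma^2=0$ if and only if $X$ and $Y$ are independent.*

The proof is given in Appendix A.2. Note that Theorem 1 allows empty cells $P(1,y)=0$, perfect reporting ($s=\gamma$) and independence.

## 4. Testing independence from under-reported data

For a binary variable $W$, the non-centrality parameter of the $\chi^2$-test between $W$ and $Y$ is

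$$\lambda_{\chi^2(W;Y)}=n\sum_{w,y}\frac{\big(p(w,y)-p(w)p(y)\big)^2}{p(w)p(y)}.$$

Under-reporting multiplies this parameter by a constant. Sechidis, Calvo and Brown [8] studied the analogous correction for the likelihood ratio test.

**Theorem 2** *(Correction factor; Theorem 2 of [10]). In the model of Section 2.1,*

$$\lambda_{\chi^2(\widetilde X;Y)}=\kappa\,\lambda_{\chi^2(X;Y)},\qquad \kappa=\frac{1-\gamma}{\gamma}\,\frac{s}{1-s}.$$

The proof is given in Appendix A.3. The original argument is already elementary, and we only condense it, using the classical expression of Pearson's statistic for a two-row table as a ratio of variances.

## 5. Conclusions and future work

For non-differential under-reporting with known prevalence, the limit law of the corrected estimator follows from the bounds (5) and the one-dimensional central limit theorem, whenever its variance formula is defined. The bounds use only that $P$ and $Q$ share a support and an $X$-marginal. They may therefore also be useful for other reconstructions of the true table, such as those with two UR variables or with differential under-reporting, which we have not treated.

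## Appendix A. Proofs of the results

### A.1. Proof of Theorem 1

Write $\langle R,f\rangle=\sum_{x,y}R(x,y)f(x,y)$. We may work on the event $\widehat s>0$, whose probability tends to one.

**Step 1: linear functions of $Q$.** For a fixed real function $f(x,y)$, put

$$a(y)=f(0,y),\qquad b(y)=f(1,y)-f(0,y),\qquad m=\sum_y q(y)b(y).$$

By (4) and (1), $\langle Q,f\rangle=\sum_y\widehat p(y)a(y)+\gamma\sum_y\widehat q(y)b(y)$ and $\langle P,f\rangle=\mathbb E\,a(Y)+\gamma m$. Hence

$$\langle Q-P,f\rangle=\frac1n\sum_{i=1}^n\big(a(y^i)-\mathbb E\,a(Y)\big)+\frac{\gamma}{\widehat s}\cdot\frac1n\sum_{i=1}^n\widetilde x^i\big(b(y^i)-m\big).$$

Each average has independent, identically distributed, bounded terms of mean zero, so each is $O_p(n^{-1/2})$. Since $\widehat s\to s>0$ in probability, replacing $\widehat s$ by $s$ changes the right side by $o_p(n^{-1/2})$. What remains is a single centred sample mean, so

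$$\sqrt n\,\langle Q-P,f\rangle\xrightarrow{\mathcal D}\mathcal N(0,\operatorname{Var}\psi_f),\qquad \psi_f=a(Y)+\frac\gamma s\,\widetilde X\,\big(b(Y)-m\big). \tag{A.1}$$

Taking $f$ to be the indicator of a cell shows that $Q-P=O_p(n^{-1/2})$.

**Step 2: the two bounds.** An empty cell of $P$ has the form $(1,y)$ with $q(y)=0$, so it is almost surely empty in $Q$ too. The other cells of $Q$ are positive with probability tending to one, by Step 1. We may therefore assume that $Q$, whose entries sum to one, is a distribution with the same support as $P$.

The marginals of $Q$ are $(1-\gamma,\gamma)$ and $\widehat p(y)$, so (2) is defined and is, term by term, the MI of $Q$. Put $\ell=\ln P(x|y)$ and $\widehat\ell=\ln Q(x|y)$ on the common support, and set both to zero elsewhere. With $H=-\gamma\ln\gamma-(1-\gamma)\ln(1-\gamma)$, we have

$$I(X;Y)=H+\langle P,\ell\rangle,\qquad \widehat I_\gamma(\widetilde X;Y)=H+\langle Q,\widehat\ell\,\rangle.$$

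Applying $\ln t\le t-1$ on the support gives Gibbs' inequality,

$$\langle Q,\ell-\widehat\ell\,\rangle\le\sum_{x,y}\widehat p(y)P(x|y)-1=0.$$

Exchanging $P$ and $Q$ gives $\langle P,\widehat\ell-\ell\rangle\le0$. Together these yield (5):

$$\langle Q-P,\ell\rangle\le\widehat I_\gamma(\widetilde X;Y)-I(X;Y)\le\langle Q-P,\widehat\ell\,\rangle.$$

By continuity $\widehat\ell-\ell=o_p(1)$, so the gap between the bounds is $\langle Q-P,\widehat\ell-\ell\rangle=o_p(n^{-1/2})$. Thus (A.1) with $f=\ell$ gives a centred normal limit of variance $\operatorname{Var}\psi_\ell$.

For $f=\ell$ we have $a(y)=\phi_{0,y}$, and $b(y)=\ln\big(P(1,y)/P(0,y)\big)$ when $q(y)>0$. By (1), the sum in (3) is then $b(y)-m$. Hence $\psi_\ell=\phi_{\widetilde X,Y}$ almost surely, and $\operatorname{Var}\psi_\ell=\sigma^2$. □

### A.2. Proof of Proposition 1

(a) Step 1 did not use the positivity condition, so we may apply (A.1) to the indicator $f$ of the empty cell $(0,y)$. On the event $X=0$ we have $\widetilde X=0$ and $Y\ne y$ almost surely, so $\psi_f=0$ with probability at least $1-\gamma$. But $\mathbb E\psi_f=p(y)>0$, so $\operatorname{Var}\psi_f>0$. Thus $\sqrt n\,Q(0,y)$ has a non-degenerate centred normal limit, and the probability that $Q(0,y)<0$ tends to $1/2$. This is exactly the event that the second logarithm in the term indexed by $y$ has a negative argument.

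(b) Under independence, the functions $a$ and $b$ associated with $\ell$ are constant, so $\psi_\ell$ is constant. Conversely, $p(\widetilde x=0,y)\ge P(0,y)>0$ for every $y$. Hence $\sigma^2=0$ forces $\phi_{0,y}=\ln P(0|y)$ to be constant in $y$, which is independence. □

### A.3. Proof of Theorem 2

Let $W$ be binary with mean $\mu\in(0,1)$. For each $y$, the two differences $p(w,y)-p(w)p(y)$ equal $\pm p(y)\big(\mathbb E[W|Y=y]-\mu\big)$. Since $1/\mu+1/(1-\mu)=1/\operatorname{Var}W$,

$$\lambda_{\chi^2(W;Y)}=n\,\frac{\operatorname{Var}\big(\mathbb E[W|Y]\big)}{\operatorname{Var}W}.$$

The model gives $\mathbb E[\widetilde X|Y]=(s/\gamma)\,\mathbb E[X|Y]$. Passing from $X$ to $\widetilde X$ therefore multiplies the numerator by $(s/\gamma)^2$ and the denominator by $s(1-s)/\big(\gamma(1-\gamma)\big)$. The quotient of these factors is $\kappa$. □
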